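# Annealing Aggressive MIRA: Exact Margin Ratios and the Constant 0.7246

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggressive MIRA (AMIRA) has a parameter $\epsilon$ that interpolates between MIRA and the Passive-Aggressive algorithm. With $\epsilon$ fixed, it is known to guarantee just under half of the optimal margin. We ask what happens if $\epsilon$ is lowered during training, and we determine the exact worst-case margin ratio of every schedule. Slow annealing raises the limiting ratio from $1/2$ to $\sin\psi_0=0.7246\ldots$, where $\tan(\psi_0/2)=\psi_0$, and no schedule does better. It also cuts the number of updates from $\frac{2-\epsilon}{\epsilon}R^2/\gamma^2$ to $(1+o(1))\ln(1/\epsilon)R^2/\gamma^2$, with an optimal leading constant. Both guarantees hold for every order of the examples and for multiclass updates. The same constants are exact for the classical relaxation method, which always corrects the most violated constraint.

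## 1. Introduction

MIRA (Crammer & Singer, 2003) and the Passive-Aggressive algorithm, or PA (Crammer et al., 2006), learn by projection: an update moves the weights to the nearest vector that gives the current example functional margin 1. Zhao & Huang (2013) joined the two in a family, AMIRA$_\epsilon$, which projects whenever the functional margin is at most $1-\epsilon$. On data with radius $R$ and optimal margin $\gamma$, they proved that it stops within $\frac{2-\epsilon}{\epsilon}R^2/\gamma^2$ updates with geometric margin at least $\frac{1-\epsilon}{2-\epsilon}\gamma$.

Ratios arbitrarily close to 1 are available with other update rules. Examples include MinOver (Krauth & Mézard, 1987), ALMA (Gentile, 2001), ROMMA (Li & Long, 2002), the Perceptron with dynamic margin (Panagiotakopoulos & Tsampouka, 2011), and the method of Ho-Nguyen et al. (2025). For plain projections, the best worst-case ratio we know of is still $1/2$. It reappears in continual learning, where Evron et al. (2023) show that any sequence of projections from the origin has norm at most twice that of the SVM solution.

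Since AMIRA connects MIRA to PA, a learner can move along this family during training, starting conservatively and ending aggressively. Each update it makes is one that the final AMIRA$_\epsilon$ could also have made. We ask whether the guarantee nevertheless improves, and by exactly how much.

The answer involves an angle. For $0<\epsilon<1$, put $\vartheta=\arccos(1-\epsilon)$, and define $\psi\in(\pi/2,\pi)$ and $\rho(\epsilon)$ by

$$\psi-\tan\frac\psi2=\vartheta-\sin\vartheta,\qquad \rho(\epsilon)=(1-\epsilon)\sin\psi. \tag{1}$$

The left side decreases from $\pi/2-1$ to $-\infty$ on this interval, so $\psi$ is unique. As $\epsilon\to0$ it increases to $\psi_0=2.3311\ldots$, and $\rho(\epsilon)\to0.7246\ldots$ (Curiously, $\psi_0$ is also the critical angle of Goemans & Williamson (1995).)

*Table 1. Worst-case guarantees for projection updates. Update counts are in units of $R^2/\gamma^2$, to leading order as $\epsilon\to0$.*

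| Algorithm | ratio | $\epsilon=0.1$ | $\epsilon\to0$ | updates |
|---|---|---|---|---|
| fixed $\epsilon$ (Zhao & Huang) | $\frac{1-\epsilon}{2-\epsilon}$ | 0.474 | 0.5 | $2/\epsilon$ |
| greedy, earlier bounds | $\frac{1-\epsilon}{2-\epsilon}$ | 0.474 | 0.5 | $2\ln(1/\epsilon)$ |
| greedy, this paper (tight) | $\rho(\epsilon)$ | 0.656 | 0.7246 | $\ln(1/\epsilon)$ |
| slow annealing limit, this paper (tight) | $\rho(\epsilon)$ | 0.656 | 0.7246 | $\ln(1/\epsilon)$ |

Our results are as follows.

1. We give the exact worst-case ratio of every schedule, through a convex program with one variable per stage (Theorems 2 and 4). With one stage it equals $\frac{1-\epsilon}{2-\epsilon}$, so the gain from annealing is real.
2. The supremum of this ratio over schedules ending at $\epsilon$ is $\rho(\epsilon)$, and all slow schedules approach it (Theorems 3 and 4).
3. The greedy rule, which is the maximal-residual form of the relaxation method (Agmon, 1954; Motzkin & Schoenberg, 1954), has worst-case ratio exactly $\rho(\epsilon)$. For this rule the factor 2 in the norm bound becomes $1.3800\ldots$, which is sharp (Corollary 1).
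4. We bound the number of updates with the optimal leading constant (Theorem 1 and Section 4.4). For the greedy rule this halves the count given by the classical argument, in which the squared distance to the feasible set contracts by $1-\gamma^2/R^2$ per step (Agmon, 1954; Goffin, 1980).

Several ideas come from earlier work. Panagiotakopoulos & Tsampouka (2011) use successive runs with a decreasing accuracy parameter to speed up their Perceptron, although there the margin guarantee comes from the stopping rule and does not depend on the schedule. Staging is also a familiar route to logarithmic rates (Yang & Lin, 2018). Our main inequality is a weighted form of the argument of Novikoff (1962), as adapted by Zhao and Huang. Reading a worst-case Gram matrix off Lagrange multipliers follows the performance estimation approach of Drori & Teboulle (2014).

## 2. The Algorithm

We absorb labels into the examples, writing $\mathbf x$ for $y\mathbf x$. A dataset $D$ is then a finite list of vectors. Put

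$$\mu(\mathbf w)=\min_{\mathbf x\in D}\mathbf w\cdot\mathbf x,\qquad R=\max_{\mathbf x\in D}\|\mathbf x\|,\qquad \gamma=\max_{\|\mathbf u\|=1}\mu(\mathbf u),$$

and assume $\gamma>0$. To *update on* $\mathbf x$ is to set

$$\mathbf w\leftarrow\mathbf w+d\,\mathbf x,\qquad d=\frac{1-\mathbf w\cdot\mathbf x}{\|\mathbf x\|^2}.$$

We call $d$ the *step size*. The *ratio* of an output $\mathbf w$ is $\mu(\mathbf w)/(\gamma\|\mathbf w\|)$. The *worst-case ratio* of an algorithm is the infimum of the ratio over separable datasets of all dimensions. The margin of an example always means its functional margin $\mathbf w\cdot\mathbf x$.

### 2.1. Annealed AMIRA

A *schedule* is a sequence $1=\epsilon_0>\epsilon_1>\dots>\epsilon_m=\epsilon>0$. We write $a_j=1-\epsilon_j$. The schedule is *$\delta$-slow* if $\epsilon_{j-1}\le(1+\delta)\epsilon_j$ for all $j$.

```
Algorithm 1  Annealed AMIRA
  w ← 0
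  for j = 1, ..., m do
    repeat
      for each x in D do
        if w·x ≤ 1 − ε_j then update on x
    until a pass makes no update
```

The case $m=1$ is AMIRA$_\epsilon$. The algorithm needs neither $R$ nor $\gamma$. Our guarantees allow an arbitrary new order in each pass.

### 2.2. Greedy AMIRA

```
Algorithm 2  Greedy AMIRA
  w ← 0
  while μ(w) ≤ 1 − ε do
    update on the first x in D with w·x = μ(w)
```

Our guarantees hold for any other way of breaking ties as well.

### 2.3. Multiclass AMIRA

For multiclass data, let $D$ consist of all feature differences between a correct and an incorrect label. The 1-best and $k$-best updates of Zhao and Huang project $\mathbf w$ onto an intersection of halfspaces $\{\mathbf w':\mathbf w'\cdot\mathbf x_i\ge1\}$, where each $\mathbf w\cdot\mathbf x_i$ is at most the current threshold $q<1$.

As they observe, the KKT conditions give $\mathbf w'-\mathbf w=\sum_i d_i\mathbf x_i$ with $d_i\ge0$, and $\mathbf w'\cdot\mathbf x_i=1$ whenever $d_i>0$. Define the step size to be $d=\sum_i d_i>0$. Then $\mathbf w'\cdot(\mathbf w'-\mathbf w)=d$ and $\mathbf w\cdot(\mathbf w'-\mathbf w)\le qd$. Adding and subtracting these, and using $\|\mathbf w'-\mathbf w\|\le Rd$, we get

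$$\|\mathbf w'\|^2-\|\mathbf w\|^2\le(1+q)d,\qquad d\ge\frac{1-q}{R^2}. \tag{2}$$

The binary update is the case of one halfspace. Section 3 uses only these properties, so its guarantees also hold for annealed 1-best and $k$-best AMIRA.

## 3. Convergence and Margin Analysis

We first prove one inequality that covers both algorithms. Two choices of weights in it then give the convergence bound and the margin bound.

### 3.1. A Weighted Novikoff Inequality

A *profile* is a pair of sequences with

$$0=p_1<\dots<p_m,\qquad q_1\le\dots\le q_m\le1-\epsilon,\qquad p_j\le q_j.$$

A finite run *has* this profile if its updates can be cut into $m$ consecutive, possibly empty, stages such that:

1. $\mu(\mathbf w)\ge p_j$ at the start of stage $j$;
2. every update in stage $j$ is on an example whose current margin is at most $q_j$.

A profile is *$\delta$-slow* if $q_j-p_j\le\delta(1-q_j)$ for all $j$.

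Algorithm 1 has the profile $p_j=a_{j-1}$, $q_j=a_j$, which is $\delta$-slow when the schedule is. For Algorithm 2, begin a new stage at each update whose margin exceeds those of all earlier updates, and let $p_j=q_j$ be that margin. This profile is $0$-slow.

Let $\mathbf W_j$ be the weight vector after stage $j$, with $\mathbf W_0=\mathbf 0$. Let $\sigma_j$ be the sum of the step sizes in stage $j$. Put

$$c_j=1+q_j-2p_j>0,\qquad \Delta_j=p_{j+1}-p_j\ \ (j<m),\qquad\Delta_m=0.$$

**Lemma 1.** *For any weights $0<f_1\le\dots\le f_m$,*

$$\gamma^2\Big(\sum_jf_j\sigma_j\Big)^2\le\sum_jf_j\sigma_j\Big(c_jf_j+2\sum_{i<j}\Delta_if_i\Big). \tag{3}$$

*Proof.* The increment $\mathbf V_j=\mathbf W_j-\mathbf W_{j-1}$ is a nonnegative combination of examples with total coefficient $\sigma_j$. Let $\mathbf v_j=\sum_{i\le j}f_i\mathbf V_i$. We estimate $\|\mathbf v_m\|$ from both sides.

1. An optimal unit vector $\mathbf u$ has $\mathbf u\cdot\mathbf V_j\ge\gamma\sigma_j$. Hence $\|\mathbf v_m\|\ge\gamma\sum_jf_j\sigma_j$.

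2. Summation by parts gives $\mathbf v_{j-1}=f_j\mathbf W_{j-1}-\sum_{i<j}(f_{i+1}-f_i)\mathbf W_i$. Since $\mu(\mathbf W_i)\ge p_{i+1}$, we have $\mathbf W_i\cdot\mathbf V_j\ge p_{i+1}\sigma_j$. Together with Eq. 2, this yields

$$\begin{aligned}\|\mathbf v_j\|^2-\|\mathbf v_{j-1}\|^2&=f_j^2\big(\|\mathbf W_j\|^2-\|\mathbf W_{j-1}\|^2\big)-2f_j\sum_{i<j}(f_{i+1}-f_i)\,\mathbf W_i\cdot\mathbf V_j\\&\le f_j\sigma_j\Big((1+q_j)f_j-2\sum_{i<j}(f_{i+1}-f_i)p_{i+1}\Big).\end{aligned}$$

The last sum equals $p_jf_j-\sum_{i<j}\Delta_if_i$. Summing over $j$ bounds $\|\mathbf v_m\|^2$ by the right side of Eq. 3. □

Constant weights give back the argument of Zhao and Huang. Increasing weights use an additional fact: each earlier checkpoint $\mathbf W_i$ already has a good margin on every example that is used later.

### 3.2. Convergence

**Theorem 1 (convergence).** *Let $\ell=\ln(1/\epsilon)$. With a $\delta$-slow schedule, Algorithm 1 makes at most*

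$$(1+2\delta)\Big(1+\ell+\tfrac14\ln(1+4\ell)\Big)\frac{R^2}{\gamma^2}$$

*updates. Algorithm 2 satisfies the same bound with $\delta=0$.*

*Proof.* It suffices to bound any finite prefix of the run, with the profile cut off at its last stage. Put $L_j=\gamma^2\sigma_j/(1-q_j)$ and $\Lambda_j=\sum_{i\ge j}L_i$. By Eq. 2, the number of updates is at most $\Lambda_1R^2/\gamma^2$.

Let $b=1+2\delta$. Define $H(s)=s$ for $0\le s\le b$, and $H(s)=\sqrt{2bs-b^2}$ for $s\ge b$. This function is increasing, concave and continuously differentiable, and $HH'\le b$.

Let $h_j$ be the average of $H'$ over $[\Lambda_{j+1},\Lambda_j]$, or $H'(\Lambda_j)$ if $L_j=0$. The weights $f_j=h_j/(1-q_j)$ are nondecreasing, and $\gamma^2f_j\sigma_j=h_jL_j=H(\Lambda_j)-H(\Lambda_{j+1})$. Multiplying Eq. 3 by $\gamma^2$ gives

$$H(\Lambda_1)^2\le\sum_j\frac{c_j}{1-q_j}h_j^2L_j+2\sum_{i<m}\frac{\Delta_i}{1-q_i}h_iH(\Lambda_{i+1}).$$

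We bound the right side with three facts.

- By Jensen's inequality, $\sum_jh_j^2L_j\le\int_0^{\Lambda_1}(H')^2$.
- By concavity, $h_iH(\Lambda_{i+1})\le H'(\Lambda_{i+1})H(\Lambda_{i+1})\le b$.
- By slowness, $\frac{c_j}{1-q_j}\le b$ and $\frac{\Delta_i}{1-q_i}\le b\frac{\Delta_i}{1-p_i}\le b\ln\frac{1-p_i}{1-p_{i+1}}$.

Therefore $H(\Lambda_1)^2\le b\int_0^{\Lambda_1}(H')^2+2b^2\ell$.

Put $r=\Lambda_1/b$. If $r\le1$ we are done. Otherwise, evaluating the integral turns the last inequality into

$$r\le1+\ell+\tfrac14\ln(2r-1).$$

Since $\ln(2r-1)\le2(r-1)$, this implies $r\le1+2\ell$. Substituting that bound into the logarithm finishes the proof. □

At $\epsilon=0.01$, the factor multiplying $R^2/\gamma^2$ falls from 199 to about $6.35(1+2\delta)$.

### 3.3. Margin of a Given Schedule

For a profile and $f\in(0,\infty)^m$, define

$$\Gamma_j(f)=c_jf_j+\frac{1+q_j}{f_j}+2\sum_{i<j}\Delta_if_i,\qquad K=\frac12\min_f\max_j\Gamma_j(f). \tag{4}$$

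Each $\Gamma_j$ is convex. The minimum is attained because $\Gamma_j\to\infty$ when $f_j$ tends to $0$ or $\infty$. For the profile of a schedule,

$$\Gamma_j(f)=(2\epsilon_{j-1}-\epsilon_j)f_j+\frac{2-\epsilon_j}{f_j}+2\sum_{i<j}(\epsilon_{i-1}-\epsilon_i)f_i.$$

**Theorem 2 (margin of a schedule).** *A run with a given profile satisfies $\|\mathbf W_m\|\le K/\gamma$. In particular, the output of Algorithm 1 has ratio at least $(1-\epsilon)/K$.*

*Proof.* We first show that some minimizer is nondecreasing. Given a minimizer $f$, put $\tilde f_j=\min_{k\ge j}f_k$. Fix $j$ and choose $k\ge j$ with $\tilde f_j=f_k$. Then $\tilde f$ equals $f_k$ at all indices from $j$ to $k$, so

$$\Gamma_k(\tilde f)-\Gamma_j(\tilde f)=(q_k-q_j)(f_k+1/f_k)\ge0.$$

Also $\Gamma_k(\tilde f)\le\Gamma_k(f)\le2K$. Hence $\tilde f$ is a nondecreasing minimizer, and we rename it $f$.

By Eq. 2, $\|\mathbf W_m\|^2\le\sum_j(1+q_j)\sigma_j$. Add this to Eq. 3 and write $F=\sum_jf_j\sigma_j$:

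$$\|\mathbf W_m\|^2+\gamma^2F^2\le\sum_jf_j\sigma_j\Gamma_j(f)\le2KF.$$

Thus $\|\mathbf W_m\|^2\le2KF-\gamma^2F^2\le K^2/\gamma^2$. At termination $\mu(\mathbf W_m)>1-\epsilon$, which gives the ratio. □

One stage gives $K=2-\epsilon$. Two stages already pass $1/2$: for $\epsilon_1=0.4$ and $\epsilon_2\to0$, the weights $f=(0.713,\,1.581)$ certify a ratio above $0.59$.

### 3.4. Margin of Slow Schedules

We now solve Eq. 4 in the limit of many stages. Put $\kappa=1/\sin\psi$, with $\psi$ as in Eq. 1.

**Lemma 2.** *(a) Every $\delta$-slow profile has $K\le(1+\delta)\kappa$.*

*(b) The profile of every schedule ending at $\epsilon$ has $K\ge\kappa$.*

*(c) The supremum of $K$ over profiles with $p=q$ is $\kappa$.*

*Proof.* We begin by constructing the limiting weight function. Let $C=\vartheta-\sin\vartheta$ and

$$\alpha(\theta)=(\theta-C)\cot\frac\theta2-1,\qquad\vartheta\le\theta\le\psi.$$

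Then $\alpha(\vartheta)=1-\epsilon$ and $\alpha(\psi)=0$. For $\theta>\vartheta$,

$$\alpha'(\theta)=-\frac{\theta-\sin\theta-C}{1-\cos\theta}<0.$$

So the formula $\phi(\alpha(\theta))=\cot(\theta/2)$ defines a continuous increasing function $\phi$ on $[0,1-\epsilon]$. Writing $g_a(f)=(1-a)f+(1+a)/f$, we claim that

$$g_a(\phi(a))+2\int_0^a\phi=2\kappa\qquad(0\le a\le1-\epsilon). \tag{5}$$

At $a=0$ the left side is $\cot(\psi/2)+\tan(\psi/2)=2\kappa$. Now put $a=\alpha(\theta)$ and $f=\cot(\theta/2)$. Differentiating $(1+\alpha)/f=\theta-C$ gives $\alpha'f=f^2+(1+\alpha)f'$. Hence the $\theta$-derivative of the left side of Eq. 5 is

$$1+\alpha'f+(1-\alpha)f'=1+f^2+2f'=0,$$

which proves the claim.

Since $\theta-C\ge\sin\theta$, we also have $\alpha(\theta)\ge\cos\theta$, with equality at $\vartheta$. Equivalently, $\phi(a)^2\le\frac{1+a}{1-a}$, with equality at $a=1-\epsilon$. Thus $g_a$ is decreasing on $(0,\phi(a)]$, and $\phi(1-\epsilon)$ is the global minimizer of $g_{1-\epsilon}$.

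(a) Take $f_j=\phi(p_j)$, and let $\alpha(\theta_j)=p_j$. Since $\phi$ increases, $\sum_{i<j}\Delta_if_i\le\int_0^{p_j}\phi$. By Eq. 5,

$$\Gamma_j(f)\le2\kappa+(q_j-p_j)\Big(f_j+\frac1{f_j}\Big)\le2\kappa+\frac{2\delta(1-p_j)}{\sin\theta_j}.$$

If $\theta_j\ge\pi/2$, then $\sin\theta_j\ge1/\kappa$. Otherwise $\sin\theta_j\ge1-\cos\theta_j\ge1-p_j$. In both cases the last term is at most $2\delta\kappa$.

(b) Suppose $K<\kappa$, and let $f$ be a minimizer. Define $\bar f(a)=f_j$ for $a\in(a_{j-1},a_j]$. On that interval,

$$g_a(\bar f(a))+2\int_0^a\bar f=\Gamma_j(f)-(a_j-a)\Big(f_j+\frac1{f_j}\Big)\le2K.$$

Put $I(a)=\int_0^a(\bar f-\phi)$ and subtract Eq. 5. Wherever $I(a)>K-\kappa$, we obtain $g_a(\bar f(a))<g_a(\phi(a))$, and hence $\bar f(a)>\phi(a)$.

The continuous function $I$ starts at 0. It cannot reach the negative value $K-\kappa$, because its integrand would be positive up to the first such point. So $g_a(\bar f(a))<g_a(\phi(a))$ also holds at $a=1-\epsilon$. There $\phi(a)$ is the global minimizer, a contradiction.

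(c) The upper bound is part (a). For the lower bound, take the schedule $a_j=j(1-\epsilon)/m$, with functions $\Gamma_j$. Take also the profile $p_j=q_j=a_{j-1}$, with functions $\Gamma_j^\circ$ and value $K^\circ$. Since $\Gamma_j^\circ(f)\ge\epsilon(f_j+1/f_j)$,

$$\Gamma_j(f)=\Gamma_j^\circ(f)+\frac{1-\epsilon}{m}\Big(f_j+\frac1{f_j}\Big)\le\Big(1+\frac1{m\epsilon}\Big)\Gamma_j^\circ(f).$$

Part (b) gives $K^\circ\ge\kappa/(1+\frac1{m\epsilon})$. Let $m\to\infty$. □

Theorem 2 and Lemma 2(a) together prove the main guarantee.

**Theorem 3 (margin approximation).** *With a $\delta$-slow schedule, Algorithm 1 has ratio at least $\rho(\epsilon)/(1+\delta)$. Algorithm 2 has ratio at least $\rho(\epsilon)$.*

## 4. Worst-Case Datasets

We now show that these guarantees are exact. We first build one vector for each stage, and then expand each vector into a block of examples.

### 4.1. One Vector per Stage

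**Lemma 3.** *For every profile there are $1\le n\le m$ and $\sigma_1,\dots,\sigma_n>0$ such that $\sum_{j\le n}(1+q_j)\sigma_j=K^2$ and the following holds. If $G$ is the symmetric $n\times n$ matrix with*

$$G_{jj}=c_j/\sigma_j,\qquad G_{ij}=\Delta_i/\sigma_i\quad(i<j),$$

*then $G-\lambda^2\mathbf 1\mathbf 1^\top$ is positive definite for every $0<\lambda<1$.*

*Proof.* Let $f$ minimize Eq. 4. The KKT conditions provide multipliers $y_j\ge0$, which we scale to sum to $K$. Write $Y_j=\sum_{i\ge j}y_i$. We have $\Gamma_j(f)=2K$ whenever $y_j>0$, and

$$y_j\Big(c_j-\frac{1+q_j}{f_j^2}\Big)+2\Delta_jY_{j+1}=0. \tag{6}$$

If $y_j=0$, then Eq. 6 forces $Y_{j+1}=0$. So the support of $y$ is an initial segment $\{1,\dots,n\}$. Restrict to it and put $\sigma_j=y_j/f_j$. By Eq. 6,

$$(Gy)_j=\sum_{i<j}\Delta_if_i+c_jf_j+\frac{\Delta_jY_{j+1}f_j}{y_j}=\frac12\Gamma_j(f)=K.$$

Hence $(G-\mathbf 1\mathbf 1^\top)y=0$ and $y^\top Gy=K^2$. The identity $\sum_jy_j\Gamma_j(f)=y^\top Gy+\sum_j(1+q_j)\sigma_j$ now gives the first assertion.

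For $z\in\mathbb R^n$, use the coordinates $Z_j=\sum_{i\ge j}z_i$, with $Z_{n+1}=0$. Then

$$z^\top(G-\mathbf 1\mathbf 1^\top)z=\sum_j\frac{c_j(Z_j-Z_{j+1})^2+2\Delta_j(Z_j-Z_{j+1})Z_{j+1}}{\sigma_j}-Z_1^2.$$

The matrix of this form in $Z$ is tridiagonal, has off-diagonal entries $-(c_j-\Delta_j)/\sigma_j$, and annihilates the positive vector $Y$. These facts determine its diagonal, and show that the form equals

$$\sum_{j<n}\frac{c_j-\Delta_j}{\sigma_j}\,Y_jY_{j+1}\Big(\frac{Z_j}{Y_j}-\frac{Z_{j+1}}{Y_{j+1}}\Big)^2.$$

Here $c_j-\Delta_j\ge1-p_{j+1}>0$. So the form is nonnegative and vanishes only on multiples of $Y$. Adding $(1-\lambda^2)Z_1^2$ makes it positive definite. □

### 4.2. Expanding a Vector into a Block

**Lemma 4.** *Let $\mathbf w,\mathbf X$ be vectors, and let $p=\mathbf w\cdot\mathbf X$, $\sigma>0$ and $q<1$ satisfy*

$$1\le p+\sigma\|\mathbf X\|^2<1+q-p.$$

*Then there are examples $\mathbf x_t=\mathbf X+\mathbf z_t$, $1\le t\le N$, with the $\mathbf z_t$ in a new orthogonal subspace $E$, such that updating on them in order from $\mathbf w$ has these properties:*

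1. *each example has margin at most $q$ when its turn comes;*
2. *the final weight vector lies in $\mathbf w+\sigma\mathbf X+E$ and has margin at least 1 on every $\mathbf x_t$.*

*Proof.* The hypothesis implies $p<q$. Put $\nu=\|\mathbf X\|^2$ and $A(s)=p+\nu s$. For $s_1\in(0,\sigma)$, let

$$\beta(s)=(1+q-2p)s-\nu s^2-(q-p)s_1.$$

Fix $s_1$ so small that $\beta(s_1)=(1-p)s_1-\nu s_1^2$ and $\beta(\sigma)$ are both positive. By concavity, $\beta$ is bounded away from zero on $[s_1,\sigma]$. For large $N$, put

$$\tau=\frac{\sigma-s_1}{N-1},\qquad s_t=s_1+(t-1)\tau,\qquad r_t=\frac{q-A(s_t)}{\beta(s_t)}.$$

The $r_t$ are bounded independently of $N$. We arrange that the weight vector after $t$ updates is $\mathbf w+s_t\mathbf X+\mathbf B_t$, with $\mathbf B_t\in E$ and $\|\mathbf B_t\|^2=\beta(s_t)$.

Choose $\mathbf z_1$ with $\|\mathbf z_1\|^2=(1-p)/s_1-\nu$. The first example has margin $p$ and step size $s_1$, and $\mathbf B_1=s_1\mathbf z_1$ has the required norm.

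Given $\mathbf B_t$, take a new orthogonal unit vector $\mathbf e_t$ and put

$$\mathbf z_{t+1}=r_t\mathbf B_t+\xi_t\mathbf e_t.$$

Choose $\xi_t$ so that $\|\mathbf x_{t+1}\|^2=(1-q)/\tau$, which is possible when $N$ is large. This example has margin $A(s_t)+r_t\beta(s_t)=q$ and step size $\tau$. The update adds $(1+q)\tau$ to the squared norm of the weights. Since $\|\mathbf w+s\mathbf X\|^2=\|\mathbf w\|^2+2ps+\nu s^2$, it follows that $\|\mathbf B_{t+1}\|^2=\beta(s_{t+1})$.

It remains to check the final margins. Just after its update, $\mathbf x_t$ has margin 1, so $\mathbf B_t\cdot\mathbf z_t=1-A(s_t)$. For $l\ge t$ we have $\mathbf B_{l+1}=(1+\tau r_l)\mathbf B_l+\tau\xi_l\mathbf e_l$ and $\mathbf e_l\perp\mathbf z_t$. The final margin of $\mathbf x_t$ is therefore

$$A(\sigma)+P_t\,(1-A(s_t)),\qquad P_t=\prod_{l=t}^{N-1}(1+\tau r_l),$$

where all factors are positive for large $N$. If $A(s_t)\le1$, this is at least $A(\sigma)\ge1$. If $A(s_t)>1$, then $r_l<0$ for all $l\ge t$. In that case $P_t\le1$, and the margin is at least $A(\sigma)+1-A(s_t)\ge1$. □

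### 4.3. Tightness of the Margin

**Theorem 4 (exact worst-case ratios).** *For every schedule, the worst-case ratio of Algorithm 1 is exactly $(1-\epsilon)/K$. Its supremum over schedules ending at $\epsilon$ is $\rho(\epsilon)$. The worst-case ratio of Algorithm 2 is exactly $\rho(\epsilon)$.*

*Proof.* The second statement follows from the first and Lemma 2(a,b). By Theorems 2 and 3, it remains to construct bad datasets.

Fix a profile, take $n$, $\sigma_j$ and $G$ from Lemma 3, and fix $0<\lambda<1$. Let $G'$ be any symmetric matrix sufficiently close to $G$. Since $G'-\lambda^2\mathbf 1\mathbf 1^\top$ is positive definite, $G'$ is the Gram matrix of linearly independent vectors $\mathbf X_1,\dots,\mathbf X_n$ with $\mathbf u\cdot\mathbf X_j=\lambda$ for some unit vector $\mathbf u$. Write $\mathbf U_j=\sum_{i\le j}\sigma_i\mathbf X_i$, and let $\eta>0$ be small.

*Step 1: a long weight vector for Algorithm 2.* Take a profile with $p=q$, let $G'=G$, and let $D=(\mathbf X_1,\dots,\mathbf X_n)$. For $k\ge j$ we have $\mathbf U_{j-1}\cdot\mathbf X_k=p_j$. For $k<j$ we have $\mathbf U_{j-1}\cdot\mathbf X_k\ge\mathbf U_k\cdot\mathbf X_k=1$, because $G$ has nonnegative entries.

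So at $\mathbf U_{j-1}$ the algorithm selects $\mathbf X_j$, with step size $(1-p_j)/G_{jj}=\sigma_j$. It visits $\mathbf W_j=\mathbf U_j$ for $j\le n$ and then stops, with $\|\mathbf W_n\|^2=\sum_j(1+p_j)\sigma_j=K^2$.

*Step 2: a long weight vector for Algorithm 1.* Take the profile of the schedule. Put $p_j'=p_j+(j-1)\eta$ and

$$G'_{jj}=\frac{1+q_j-2p'_j-\eta}{\sigma_j},\qquad G'_{ij}=\frac{\Delta_i+\eta}{\sigma_i}\quad(i<j).$$

Then $\mathbf U_{j-1}\cdot\mathbf X_k=p'_j$ for $k\ge j$.

For $j=1,\dots,n$ in turn, apply Lemma 4 to $\mathbf W_{j-1}$, $\mathbf X_j$, $\sigma_j$ and $q_j$, and call the resulting weight vector $\mathbf W_j$. Each time, use a subspace orthogonal to $\mathbf u$, to all the $\mathbf X_k$, and to the earlier subspaces. Then $p=p'_j$, and the hypothesis of the lemma holds for small $\eta$ because $q_j>p_j$. Let $D$ list the $n$ blocks in order.

An example $\mathbf x$ in block $k$ satisfies

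$$\begin{aligned}\mathbf W_j\cdot\mathbf x&=p'_{j+1}>a_j&&(1\le j<k),\\ \mathbf W_j\cdot\mathbf x&=\mathbf W_k\cdot\mathbf x+(\mathbf U_j-\mathbf U_k)\cdot\mathbf X_k\ge1&&(k\le j\le n).\end{aligned}$$

So stage $j\le n$ updates once on each example of block $j$ and on nothing else. Later stages make no updates. The output satisfies

$$\|\mathbf W_n\|^2\ge\|\mathbf U_n\|^2=\sum_j(1+q_j-\eta)\sigma_j,$$

and the right side tends to $K^2$ as $\eta\to0$.

*Step 3: an example with a small final margin.* In both constructions $\mathbf W_1,\dots,\mathbf W_n$ are linearly independent. Choose $\mathbf z$ with $\mathbf W_j\cdot\mathbf z=1-\epsilon+\eta$ for $1\le j\le n$. Append $\mathbf z+M\mathbf e$ to the end of $D$, where $\mathbf e$ is a new orthogonal unit vector. Neither algorithm ever updates on this example, so the runs are unchanged.

For large $M$, the unit vector $\lambda\mathbf u+\sqrt{1-\lambda^2}\,\mathbf e$ shows that $\gamma\ge\lambda^2$. The ratio of the output is therefore at most

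$$\frac{1-\epsilon+\eta}{\lambda^2\|\mathbf W_n\|}.$$

Letting $\eta\to0$ and then $\lambda\to1$ bounds the worst-case ratio by $(1-\epsilon)/K$. For Algorithm 2, Lemma 2(c) lets us take $K$ arbitrarily close to $\kappa$. □

**Corollary 1 (the relaxation method).** *Start at the origin and update on a most violated constraint for as long as $\mu(\mathbf w)<1$. The iterates converge to a solution $\mathbf w_\infty$ of $\mu(\mathbf w)\ge1$. If $\mathbf w^*$ is the solution of minimum norm, then*

$$\|\mathbf w_\infty\|\le\frac{\|\mathbf w^*\|}{\sin\psi_0}=1.3800\ldots\|\mathbf w^*\|,$$

*and no smaller constant holds for all datasets.*

*Proof.* Every finite prefix of the run is a prefix of a run of Algorithm 2 for some $\epsilon>0$. Lemma 1 with constant weights bounds its total step size by $2/\gamma^2$. So the iterates converge, and either the run stops or the step sizes tend to zero. In both cases $\mu(\mathbf w_\infty)\ge1$.

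The norm bound follows from Theorem 2 and Lemma 2(a), since $\|\mathbf w^*\|=1/\gamma$ and $\kappa\le1/\sin\psi_0$. On the dataset of Step 1, the method stops at a vector of norm $K$, while $\|\mathbf w^*\|\le1/\lambda$. Sharpness follows from Lemma 2(c) as $\lambda\to1$ and $\epsilon\to0$. □

### 4.4. Tightness of the Number of Updates

Let $\mathbf x_i=\gamma_0\mathbf u+\sqrt{R^2-\gamma_0^2}\,\mathbf e_i$ for $1\le i\le N$, where $0<\gamma_0<R$ and $\mathbf u,\mathbf e_1,\dots,\mathbf e_N$ are orthonormal. The optimal margin $\gamma$ is at least $\gamma_0$ and tends to $\gamma_0$ as $N\to\infty$.

By induction, after $t$ updates the used examples have margin at least 1, and the unused ones have margin $1-(1-\gamma_0^2/R^2)^t$. For large $N$, every schedule and every selection rule therefore needs more than

$$\frac{\ln(1/\epsilon)}{-\ln(1-\gamma_0^2/R^2)}\ge\Big(\frac{R^2}{\gamma^2}-1\Big)\ln\frac1\epsilon$$

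updates. Taking $R/\gamma$ large shows that the leading constant 1 in Theorem 1, reached as $\delta\to0$, is optimal.

## 5. Conclusions and Future Work

Moving gradually from MIRA to PA gives a strictly better worst-case margin than any fixed member of the family, with the same update rule and a logarithmic dependence on $1/\epsilon$. We found the exact ratio of every schedule. The best limiting ratio is $0.7246\ldots$, which is also the exact ratio of the relaxation method. Thus a slowly annealed learner that sees examples in arbitrary order matches, in the worst case, one that searches the whole dataset before each update.

Our worst-case datasets have high dimension and large $R/\gamma$, and the exact ratios when either is bounded remain open. It would also be useful to know the best schedule with a prescribed number of stages.
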